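# Snapshot Natural Policy Gradient: $\sqrt K$ Regret in Adversarial $q_\pi$-realizable MDPs without a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Markov decision processes (MDPs) model sequential decisions whose costs change arbitrarily between episodes. We study them under bandit feedback and $q_\pi$-realizability, also called the linear-Q assumption: the action values of every policy are linear in known features. Existing regret bounds for this setting need a simulator of the transitions. We show that the simulator is unnecessary. Our algorithm observes one trajectory per episode and has expected regret $\tilde O(d^5H^{11/2}\sqrt K)$, where $d$ is the feature dimension, $H$ is the horizon and $K$ is the number of episodes. The rate in $K$ is optimal up to logarithms. The algorithm moves a softmax policy so slowly that all episodes in a phase can be converted into independent samples of a single policy. It is not computationally efficient, but a polynomial-time variant keeps the $\sqrt K$ rate at the price of a factor exponential in $H$. To our knowledge, no sublinear regret bound polynomial in $d$ and $H$ was previously known for this problem without a simulator.

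## 1 Introduction

In routing, pricing and recommendation, the dynamics of a system can be stable while its costs change in ways that no statistical model predicts. Adversarial MDPs (Even-Dar et al., 2009) describe this situation. The transitions are fixed, each episode has its own loss function, and the learner competes with the best fixed policy in hindsight.

Large state spaces call for function approximation. In a *linear MDP*, both the losses and the transition probabilities are linear in known features. Under *$q_\pi$-realizability*, only the action values of policies need to be linear. The second assumption is strictly weaker.

Adversarial linear MDPs can be learned from ordinary interaction. For adversarial $q_\pi$-realizable MDPs, Luo et al. (2021) obtained regret $\tilde O(K^{2/3})$ and Dai et al. (2023) obtained $\tilde O(\sqrt K)$, but both algorithms make free use of a simulator. They need it for two tasks. The first is to estimate the feature covariance of the current policy, which changes in every episode. The second is to evaluate an exploration bonus, whose action value need not be linear. It has remained open whether these MDPs can be learned without a simulator.

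Our starting point is an idea that Tian et al. (2024) used for constrained planning. A natural policy gradient (NPG) method with truncated estimates moves slowly. Over roughly $\sqrt K$ consecutive updates, the likelihood ratio of an entire trajectory stays bounded, so data can be transferred between the policies of that stretch. Tian et al. use this to make fewer simulator queries. We use it to do without them. Our contributions are as follows:

- We prove that adversarial $q_\pi$-realizable MDPs with unknown transitions and bandit feedback admit expected regret $\tilde O(d^5H^{11/2}\sqrt K)$. We assume no simulator, no exploratory policy, and no bound on the norms of features or weights.
- We estimate changing losses without estimating a population covariance. We also show how to propagate a bonus whose action value is not linear, using only observed transitions.
- We give a polynomial-time variant with regret $\sqrt{K\ln|\mathcal A|}\cdot O(d\log K)^{H/2}$, up to a polynomial in $H$.

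## 2 Related works

For adversarial linear MDPs with bandit feedback, Neu and Olkhovskaya (2021) used a simulator and an exploratory assumption. Without either, Luo et al. (2021), Dai et al. (2023) and Sherman et al. (2023) obtained regret of order $K^{14/15}$, $K^{8/9}$ and $K^{6/7}$, respectively. Liu et al. (2024) reached $\tilde O(\sqrt K)$ with an inefficient algorithm, and Liu et al. (2026) gave an efficient rate-optimal one. These results rely on linear transitions. The one-step case was treated without a simulator by Liu et al. (2023).

Under $q_\pi$-realizability with a fixed reward, Yin et al. (2022) and Weisz et al. (2022) plan with a simulator that can revisit states, and Tian et al. (2024) add constraints. Weisz et al. (2023) removed the simulator for fixed rewards. Their inefficient algorithm finds an $\epsilon$-optimal policy in $\tilde O(H^{11}d^7/\epsilon^2)$ steps, which gives regret of order $K^{2/3}$ if one explores and then commits. Mhammedi (2025) gave an oracle-efficient algorithm, and Ke et al. (2026) proved regret bounds for deterministic dynamics. None of these works treats adversarial losses.

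We borrow several tools. Dilated bonuses come from Luo et al. (2021). Schneider and Zimmert (2023) used rejection sampling against a policy snapshot in contextual bandits. Weisz et al. (2023) discovered that nonlinearity is confined to states where the action does not matter, and our Lemma 3 is an exact form of their observation. Our uncertainty measures and $\ell_1$ bases are standard in work on coresets (Dasgupta et al., 2009; Langberg and Schulman, 2010).

## 3 Problem formulation

### Adversarial MDP

The state space consists of disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. It is finite, but none of our bounds depends on its size. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and we write $\mathcal Z_h=\mathcal S_h\times\mathcal A$. An unknown kernel $P$ moves the state from each layer to the next. A policy maps states to distributions over actions.

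Before the interaction, an adversary fixes $K\ge2$ loss functions $\ell_1,\dots,\ell_K$ with values in $[0,1]$. In episode $k$, the learner follows a policy $\pi_k$ from $s_1$. It observes the trajectory $(S_h,A_h)_{h\le H}$ and, at step $h$, a loss in $[0,1]$ with mean $\ell_k(S_h,A_h)$. Given the past, the joint law of this loss and the next state depends only on $(k,S_h,A_h)$. The learner has no other access to the MDP.

Let $q_k^\pi$ and $v_k^\pi$ be the action-value and state-value functions of $\pi$ under $\ell_k$. The regret is
$$R_K=\mathbb E\sum_{k=1}^K v_k^{\pi_k}(s_1)-\min_\pi\sum_{k=1}^K v_k^\pi(s_1).$$
Let $\pi^*$ be a deterministic policy that attains the minimum.

The learner knows a feature map $\phi$ with values in $\mathbb R^d$. Let $\mathrm{Lin}_h$ be the space of functions $z\mapsto\langle w,\phi(z)\rangle$ on $\mathcal Z_h$.

**Assumption 1** ($q_\pi$-realizability). *For every $k$, $h$ and $\pi$, the restriction of $q_k^\pi$ to $\mathcal Z_h$ belongs to $\mathrm{Lin}_h$.*

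### Notations

We write $Pf(z)=\sum_{s'}P(s'\mid z)f(s')$, and $\mathbb E_\nu g$ for the mean of $g$ under $\nu$. The map $\operatorname{trunc}_{[a,b]}$ clips a number to $[a,b]$. We set
$$\tilde d=4d\lceil4\log_2K\rceil .$$
For a list $C$ of pairs from $\mathcal Z_h$ and $p\in\{1,2\}$, the uncertainty that $C$ leaves at $z$ is
$$\kappa_p(z;C)=\sup\Big\{|q(z)|^p:\ q\in\mathrm{Lin}_h,\ \sum_{z'\in C}|q(z')|^p\le1\Big\},\qquad u_p=\min\{1,\kappa_p\}.$$
If $\Sigma=\sum_{z'\in C}\phi(z')\phi(z')^\top$, then $\kappa_2(z;C)=\phi(z)^\top\Sigma^+\phi(z)$ when $\phi(z)$ is in the range of $\Sigma$, and it is infinite otherwise. Here $\Sigma^+$ is the pseudoinverse. The notation $\tilde O$ hides logarithmic factors.

## 4 Snapshot-NPG, a simulator-free algorithm for adversarial MDPs

The algorithm takes an integer $m$ and uses
$$n=24Hm,\quad \theta=\frac1{200H^2},\quad \eta=\frac{\theta}{nH},\quad \zeta=\frac1{4H},\quad \alpha=\frac1{6H},\quad \tau=1+\frac1H .$$
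It runs in phases of $n$ episodes. The policy $\pi$ at the start of a phase is its *snapshot*, and $\nu_h$ denotes the law of $(S_h,A_h)$ under the snapshot.

**Algorithm 1: Snapshot-NPG.** Let $\pi$ be uniform. Repeat the following until $K$ episodes have been played.

1. For each $h$, start an empty loss list $D_h$ and an empty transition list $D'_h$.
2. For each of the next $n$ episodes $k$:
   - Play the policy given on layer $h$ by
   $$\pi_k(a\mid s)\propto\pi(a\mid s)\exp\big(-\eta\,|D_h|\,\mathrm{LSE}(D_h)(s,a)\big).$$
   - Pick one of the $2H$ lists uniformly. If its layer is $h$, compute
   $$\rho=\prod_{j=1}^h\frac{\pi(A_j\mid S_j)}{\pi_k(A_j\mid S_j)}.$$
   - With probability $\rho/2$, append a record to that list. Writing $z=(S_h,A_h)$, a transition record is $(z,S_{h+1})$. A loss record is $(z,G)$, where $G$ is the total loss observed at steps $h,\dots,H$.
3. For $h=H,\dots,1$, compute $b_h$ by (1). Set $W_H=0$ and, for $h<H$, $W_h=\mathrm{Backup}(D'_h,V_{h+1})$. Then set
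$$B_h=\alpha b_h+W_h,\qquad V_h(s)=\sum_a\pi(a\mid s)\big(\tau B_h(s,a)+\alpha b_h(s,a)\big).$$
4. Replace $\pi$ by
$$\pi^+(a\mid s)\propto\pi(a\mid s)\exp\big(-\eta\,|D_h|\,\mathrm{LSE}(D_h)(s,a)+\zeta B_h(s,a)\big).$$

### 4.1 Turning a phase into samples of one policy

The subroutine LSE returns values in $[-H,2H]$. Every policy in a phase therefore stays close to the snapshot, and the acceptance step removes the remaining difference exactly. From now on, $q_k$ abbreviates $q_k^{\pi_k}$.

**Lemma 1.** *Fix a phase and condition on everything before it. Let $J_k$ indicate which list, if any, receives a record in episode $k$.*

1. *We have $\rho\le2$. The variable $J_k$ is independent of the history before episode $k$, and it selects each list with probability $1/(4H)$.*
2. *Condition on all the $J_k$ of the phase and on $D_{h+1},\dots,D_H$. Then the functions $q_k$ on $\mathcal Z_h$ are fixed, and the records in $D_h$ are independent. A record from episode $k$ has $z\sim\nu_h$, $G\in[0,H]$ and $\mathbb E[G\mid z]=q_k(z)$.*
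3. *Given all the $J_k$ and all other lists, the records $(z,s')$ in $D_h'$ are independent, with $z\sim\nu_h$ and $s'\sim P(\cdot\mid z)$.*

### 4.2 Least-squares estimates of changing losses

For $D=((z_j,G_j))_{j\le t}$ and $\Sigma=\sum_j\phi(z_j)\phi(z_j)^\top$, define
$$\mathrm{LSE}(D)(z)=\operatorname{trunc}_{[-H,2H]}\Big(\phi(z)^\top\Sigma^+\sum_{j\le t}\phi(z_j)G_j\Big).$$
For an empty list, the estimate is zero.

Each label comes from a different linear function. However, the inputs are exchangeable, so each function is equally likely to have been paired with each input. As a result, least squares estimates the average of the functions.

**Lemma 2.** *Fix $q_1,\dots,q_t\in\mathrm{Lin}_h$ with values in $[0,H]$. Let $(z_j,G_j)_{j\le t}$ be independent, with identically distributed $z_j$, $G_j\in[0,H]$ and $\mathbb E[G_j\mid z_j]=q_j(z_j)$. Let $C=(z_j)_{j\le t}$. For every $z$, the error $e=\mathrm{LSE}(D)(z)-\frac1t\sum_jq_j(z)$ satisfies*
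$$|\mathbb Ee|\le2H\,\mathbb Eu_2(z;C),\qquad \mathbb Ee^2\le4H^2\,\mathbb Eu_2(z;C).$$

On average over $z\sim\nu_h$, both bounds decay as $1/t$, although the error itself may decay only as $1/\sqrt t$. Our analysis uses only these two moments.

Suppose that $D_h$ ends the phase with $T$ records, and let $C_t$ list the first $t$ inputs. The local bonus is
$$b_h(z)=\frac{T}{2n}\,u_2(z;C_T)+\frac1{2n}\sum_{t=1}^T\frac tn\,u_2(z;C_t)\ \in[0,1]. \tag{1}$$

### 4.3 Active states and propagating the bonus

Call a state *active* if $q_k^\pi(s,\cdot)$ is nonconstant for some $k$ and $\pi$. Otherwise call it *inert*. Inert states contribute no regret, but the learner does not know which states they are.

Let $\mathcal V_h$ be the span of the functions $v_k^\pi-v_k^{\pi'}$ on $\mathcal S_h$. Fix an action $a_0$. For a subspace $U\subseteq\mathbb R^d$, let
$$I_h(U)=\{s\in\mathcal S_h:\ \phi(s,a)-\phi(s,a_0)\in U\text{ for all }a\}.$$

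**Lemma 3.** *Under Assumption 1, the following hold.*

1. *The inert states of layer $h$ form a set $I_h(U_h^*)$. On this set, every $f\in\mathcal V_h$ is linear in $\phi(\cdot,a_0)$.*
2. *Every function on $\mathcal S_h$ that vanishes at all inert states belongs to $\mathcal V_h$.*
3. *If $f\in\mathcal V_{h+1}$, then $Pf\in\mathrm{Lin}_h$, and $Pf(s,\cdot)$ is constant at each inert $s$. Every function that equals $Pf(\cdot,a_0)$ at all inert states belongs to $\mathcal V_h$.*

**Definition 1.** A *proxy* of $V:\mathcal S_h\to[0,1]$ is a function $f\in\mathcal V_h$ such that $0\le f\le V$, with equality $f=V$ at all active states.

We cannot estimate $PV_{h+1}$ everywhere, because it need not be linear. It will be enough to bound $Pf$ from above for a particular unknown proxy $f$. The subroutine Backup, given in Appendix B, does this by taking a pointwise maximum over many candidate proxies.

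Such a maximum could be large even if every candidate fits the data well on average. We control it by showing that any set of candidates is generated by $2d$ of its members. The error of the maximum then splits into $2d$ pieces, and each piece can be tested.

Define $c_{H+1}=0$ and $c_h=\tau c_{h+1}+3\alpha$. Since $\sum_{j<H}\tau^j\le(e-1)H$, we have $c_h\le1$. At layer $h$, Backup returns values in $[0,c_{h+1}]$, so $B_h$ and $V_h$ take values in $[0,c_h]$.

**Lemma 4.** *Let $M=(700H)^2d^7\tilde d^{\,3}$ and $3m\le K$. Fix $V:\mathcal S_{h+1}\to[0,c_{h+1}]$, a proxy $f^*$ of $V$, and a distribution $\nu$ with $m\,\mathbb E_\nu PV\le M$. Suppose Backup receives at least $3m$ independent transition records with $z\sim\nu$. With probability at least $1-6K^{-4}$, its output satisfies*
$$W\ge Pf^*\ \text{ on all of }\mathcal Z_h,\qquad m\,\mathbb E_\nu W\le m\,\mathbb E_\nu PV+\frac M{4H}.$$

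### 4.4 Differences between Snapshot-NPG and Confident-NPG-CMDP

Both algorithms group softmax updates into phases over which trajectory likelihood ratios are bounded. Ours differs from that of Tian et al. (2024) in three ways.

1. **Direction of transfer.** They collect data with the first policy of a phase and use it for the later policies. We collect data with the later policies and convert it to the first. We cannot simply keep playing the snapshot: an adversary could repeat one loss throughout each phase and force regret of order $\sqrt{nK}$.
2. **Scope of the ratio.** We correct only the trajectory up to layer $h$. The inputs then have a common law, while each label still evaluates the current policy.
3. **Exploration.** They restart rollouts from a core set. We have no resets, and use a bonus instead.

## 5 Snapshot-NPG achieves $\sqrt K$ regret

We first bound the regret at one state during one complete phase. Let $\mathcal T_h$ be the set of episodes in the phase that add a record to $D_h$.

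**Lemma 5.** *For every $s\in\mathcal S_h$ and $a^*\in\mathcal A$,*
$$\eta\,\mathbb E\sum_{k\in\mathcal T_h}\big(\langle\pi_k(\cdot\mid s),q_k(s,\cdot)\rangle-q_k(s,a^*)\big)\le\mathbb E\ln\frac{\pi^+(a^*\mid s)}{\pi(a^*\mid s)}+\frac{\eta^2nH^2}8+\zeta\,\mathbb E\big[V_h(s)-W_h(s,a^*)\big].$$

To sum the last term along a trajectory of $\pi^*$, define in each phase $f_{H+1}=0$ and
$$f_h(s)=\begin{cases}V_h(s)&\text{if $s$ is active},\\ Pf_{h+1}(s,a_0)&\text{if $s$ is inert}.\end{cases}$$
By Lemma 3, $f_h$ is a nonnegative member of $\mathcal V_h$. If $W_h\ge Pf_{h+1}$, then $f_h(s)\le\min_aW_h(s,a)\le V_h(s)$ at inert states, so $f_h$ is a proxy of $V_h$.

**Lemma 6.** *Let $n\le K$ and $M'\ge1$. Suppose that in each complete phase, with probability at least $1-2HK^{-3}$,*
$$W_h\ge Pf_{h+1}\ \text{ for all }h,\qquad V_1(s_1)\le M'/m. \tag{2}$$
*Then $R_K=O\big(H^6m\ln|\mathcal A|+H^3KM'/m\big)$.*

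Lemma 4 yields (2) with $M'=M$, which gives our main result.

**Theorem 1.** *Suppose Assumption 1 holds. With $m=\big\lceil\sqrt{KM/(H^3\ln|\mathcal A|)}\,\big\rceil$, Snapshot-NPG satisfies*
$$R_K=O\Big(d^5H^{11/2}\sqrt{K\,\ln|\mathcal A|\,\ln^3K}\Big).$$

**Remark 1.** A two-armed bandit satisfies Assumption 1 with $H=1$ and $d=2$, and forces regret $\Omega(\sqrt K)$ (Auer et al., 2002). A simulator therefore cannot improve the exponent of $K$.

**Remark 2.** Taking all the $\ell_k$ equal gives $\tilde O(\sqrt K)$ regret for ordinary $q_\pi$-realizable MDPs with stochastic transitions and noisy losses.

## 6 Snapshot-NPG runs in polynomial time with a cruder backup

Backup is the only expensive step. For a faster algorithm, let $M_h=(7\tilde d)^{H-h+1}$, let $C$ list the inputs of the first $m$ records of $D'_h$, and use
$$W_h(z)=\min\{c_{h+1},\ 3M_{h+1}\,\kappa_1(z;C)\}. \tag{3}$$
If there are fewer than $m$ records, use the constant $c_{h+1}$.

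**Theorem 2.** *Suppose Assumption 1 holds. With (3) in place of Backup and $m=\big\lceil\sqrt{KM_1/(H^3\ln|\mathcal A|)}\,\big\rceil$,*
$$R_K=O\Big(H^{9/2}(7\tilde d)^{H/2}\sqrt{K\ln|\mathcal A|}\Big).$$
*The algorithm reads features only at visited states. It uses $\operatorname{poly}(d,H,|\mathcal A|,K)$ arithmetic operations and linear programs of polynomial size.*

## 7 A discussion on computational cost and the limits of the analysis

Theorem 1 is a statistical result. Its Backup subroutine enumerates exponentially many candidates and inspects the feature map on a whole layer. We do not obtain polynomial running time together with polynomial dependence on $H$. Our exponents of $d$ and $H$ are also larger than those known with a simulator.

The analysis bounds expected regret against losses fixed in advance, because the exchangeability argument needs them to be fixed. It also needs realizability to be exact, because a small perturbation can make an inert state active.

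## 8 Conclusion

Adversarial $q_\pi$-realizable MDPs can be learned from bandit feedback alone, with regret $\tilde O(\operatorname{poly}(d,H)\sqrt K)$. Since the softmax policy moves slowly, the learner's own episodes supply the independent samples that earlier algorithms drew from a simulator. Those samples are enough both to estimate changing losses and to direct exploration.

## A Data gathering and least-squares estimates

### A.1 The law of the records

**Proof of Lemma 1.** Since $|D_h|\le n$, the exponent defining $\pi_k$ lies in $[-2\theta,\theta]$. Hence
$$e^{-3\theta}\le\frac{\pi_k(a\mid s)}{\pi(a\mid s)}\le e^{3\theta}, \tag{4}$$
and $\rho\le e^{3\theta H}\le2$.

Condition on the history before episode $k$ and on the chosen list, of layer $h$. The probability that a given prefix $(s_1,a_1,\dots,s_h,a_h)$ occurs and is accepted is half its probability under $\pi$. The acceptance probability is therefore $1/2$, which proves part 1. It also follows that an accepted pair has law $\nu_h$.

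Acceptance depends only on the prefix, so the rest of the episode evolves from $(s_h,a_h)$ under $\pi_k$. Thus a transition record has a law that does not depend on the history. The law of a loss record depends on the history only through $\pi_k$ on layers after $h$. That part of $\pi_k$ is a function of earlier records in $D_{h+1},\dots,D_H$, and it determines $q_k$ on $\mathcal Z_h$.

The joint law of the $J_k$ and the records is the product of these conditional laws. The same product is obtained by first drawing all the $J_k$, then the lists $D_H,\dots,D_1$ in that order, and finally the transition lists. Parts 2 and 3 follow. ∎

### A.2 The LSE subroutine

**Proof of Lemma 2.** Condition on the multiset of inputs, listed as $y_1,\dots,y_t$. This fixes $\Sigma$ and $\kappa=\kappa_2(z;C)$. We may write $z_j=y_{i(j)}$ for a uniformly random permutation $i(\cdot)$.

If $\kappa>1$, the conditional versions of both bounds follow from $|e|\le2H$.

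Otherwise, let $w_i=\phi(z)^\top\Sigma^+\phi(y_i)$. Then $\sum_iw_i\phi(y_i)=\phi(z)$ and $\sum_iw_i^2=\kappa$. The estimate before truncation is $X=\sum_jw_{i(j)}G_j$, and its conditional mean is
$$\frac1t\sum_j\sum_iw_iq_j(y_i)=\frac1t\sum_jq_j(z)=:\bar q .$$

Given the permutation, the variance of $X$ is at most $H^2\kappa$. For the variance due to the permutation, we use a formula of Hoeffding (1951). For any real $t\times t$ array with $t\ge2$, the variance of $\sum_ja_{j,i(j)}$ is $\frac1{t-1}\sum_{j,i}\tilde a_{j,i}^2$, where $\tilde a$ is the array centered to have zero row and column sums. Centering is an orthogonal projection, so this is at most $\frac1{t-1}\sum_{j,i}a_{j,i}^2$. With $a_{j,i}=w_iq_j(y_i)$, the bound is at most $2H^2\kappa$. For $t=1$, the permutation contributes nothing. Hence $\operatorname{Var}X\le3H^2\kappa$.

Since $\bar q\in[0,H]$, truncation does not increase $|X-\bar q|$. It changes $X$ by at most
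$$(|X-\bar q|-H)_+\le\frac{(X-\bar q)^2}{4H}.$$
The conditional bias is therefore at most $3H\kappa/4$, and the conditional second moment is at most $3H^2\kappa$. Averaging over the multiset completes the proof. ∎

### A.3 The coverage of a random sample

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Given $C=(z_1,\dots,z_t)$, apply it to $\{(q(z_i))_{i\le t}:q\in\mathrm{Lin}_h\}$ with the $\ell_1$ norm, and extend the functionals by the Hahn–Banach theorem. This gives at most $d$ functions $e_r\in\mathrm{Lin}_h$ with $\sum_i|e_r(z_i)|=1$, and numbers $\xi_{r,i}\in[-1,1]$, such that
$$q(z)=\sum_re_r(z)\sum_i\xi_{r,i}\,q(z_i)\qquad\text{for all }q\in\mathrm{Lin}_h \tag{5}$$
at every $z\in C$. A linear function that vanishes on $C$ also vanishes wherever $\kappa_1(z;C)<\infty$. Hence (5) holds at all such $z$. By definition, $|e_r(z)|\le\kappa_1(z;C)$.

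**Lemma 7.** *Let $t\ge1$. Each statement below holds with probability at least $1-K^{-4}$.*

1. *For fixed $p\in\{1,2\}$, if $C$ consists of $t$ independent draws from $\nu$, then $\mathbb E_\nu u_p(\cdot\,;C)\le\tilde d/t$.*
2. *Draw $t$ independent states from a distribution on $\mathcal S_h$. Let $\hat U$ be the span of the vectors $\phi(s,a)-\phi(s,a_0)$ over the inert states drawn. Then the inert states outside $I_h(\hat U)$ have probability at most $\tilde d/t$.*

**Proof.** We first show that, for any sample size $t'\ge0$, each quantity has expectation at most $2d/(t'+1)$. Take $t'+1$ independent points.

For part 1, define the sensitivity of point $i$ as $\sup_q|q(z_i)|^p/\sum_j|q(z_j)|^p$, with $0/0=0$. It equals $\kappa/(1+\kappa)\ge\frac12\min\{1,\kappa\}$, where $\kappa$ is the uncertainty that the other points leave at $z_i$.

The sensitivities sum to at most $d$. For $p=2$, they are the diagonal entries of an orthogonal projection of rank at most $d$. For $p=1$, equation (5) bounds the $i$th sensitivity by $\sum_r|e_r(z_i)|$. Exchangeability now gives the bound on the expectation.

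For part 2, at most $d$ of the inert points already generate the span of all their feature differences. Only those points can lie outside the set $I_h(\hat U)$ built from the others. Exchangeability applies again.

Finally, take $j=\lceil4\log_2K\rceil$ disjoint groups of size $t'=\lfloor t/j\rfloor$ from the sample. For each group, the expectation is at most $\tilde d/(2t)$. By Markov's inequality, all groups exceed $\tilde d/t$ with probability at most $2^{-j}\le K^{-4}$. Neither quantity increases when points are added, so the lemma follows. ∎

We will also use the following Chernoff bound. If independent $X_i\in[0,1]$ have total mean at most $x$, where $x\ge\tilde d$, then
$$\mathbb P\Big(\sum_iX_i>3x\Big)\le e^{(e-1)x-3x}\le K^{-4}. \tag{6}$$

## B Propagating the bonus

### B.1 Active and inert states

**Proof of Lemma 3.** For part 1, let $U_h^*$ be the span of the feature differences at inert states. Any weight vector representing a $q_k^\pi$ on $\mathcal Z_h$ is orthogonal to $U_h^*$. Thus $I_h(U_h^*)$ is exactly the set of inert states. On this set, $v_k^\pi=q_k^\pi(\cdot,a_0)$, which is linear.

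For part 2, let $s$ be active, with $q_k^\pi(s,a)\ne q_k^\pi(s,a')$. Modify $\pi$ to play $a$ at $s$, and separately to play $a'$ at $s$. On $\mathcal S_h$, the values of these two policies differ by a nonzero multiple of the indicator of $s$. These indicators span the functions in question.

For part 3, first take $f=v_k^\pi-v_k^{\pi'}$. Then $Pf=q_k^\pi-q_k^{\pi'}$ is linear. At an inert $s$, it equals $v_k^\pi(s)-v_k^{\pi'}(s)$ for every action. By linearity, for any $f\in\mathcal V_{h+1}$, the function $Pf$ is linear and agrees at inert states with a member of $\mathcal V_h$. By part 2, that member can be changed arbitrarily at active states. ∎

### B.2 The Backup subroutine

Let $M$ be as in Lemma 4, and set
$$L=d\tilde d,\qquad\Delta=6\sqrt{ML},\qquad\beta=2d\Delta,\qquad\Gamma=10d^2\tilde d\Delta .$$
These satisfy
$$10L\le\Delta\le M,\qquad 27d^3\tilde d\Delta=\frac{162M}{700H}\le\frac M{4H}. \tag{7}$$

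**Algorithm 2: Backup$(D',V)$ at layer $h$.** If $D'$ has fewer than $3m$ records, return the constant $c_{h+1}$. Otherwise split the first $3m$ records into three batches of size $m$. All choices below are made by fixed rules.

1. **Candidates, from the first batch.** Consider each subspace $U$ spanned by the feature differences of at most $d$ next states in the batch, and put $I=I_{h+1}(U)$. Take the functions $f$ that satisfy $0\le f\le V$, equal $V$ outside $I$, and are linear in $\phi(\cdot,a_0)$ on $I$. Choose a maximal $1/m$-separated subset in the supremum norm. Let $\mathcal F$ be the set of all resulting pairs $(I,f)$.

2. **Fit, from the second batch** $(z_i,s_i')_{i\le m}$. Let $\kappa=\kappa_1(\cdot\,;(z_i)_i)$ and $\mathrm{Cov}=\{z:\kappa(z)\le1\}$. With $e_r$ and $\xi_{r,i}$ as in (5), define for any function $f$
$$\hat Pf(z)=\sum_re_r(z)\sum_i\xi_{r,i}f(s_i').$$

3. **Hulls and pieces.** For a tuple $\sigma=((I_l,f_l))_{l\le2d}\in\mathcal F^{2d}$, let $\mathrm{Hull}(\sigma)$ contain each candidate function $f$ that satisfies
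$$f=\sum_l\lambda_lf_l\ \text{ on }\bigcap_lI_l\qquad\text{for some }\lambda\in[-1,1]^{2d}.$$
Fix one such $\lambda$ for each $(\sigma,f)$, using only the candidates. The $l$th *piece* of $f$ is
$$\psi_{\sigma,f,l}(s)=\lambda_lf_l(s)+\Big(f(s)-\sum_{j}\lambda_jf_j(s)\Big)\mathbf 1\{l\text{ is the first index with }s\notin I_l\}.$$
Let $f_{\sigma,z}$ maximize $\hat Pf(z)$ over $\mathrm{Hull}(\sigma)$, and write $\psi_{\sigma,z,l}$ for its pieces.

4. **Test, on the third batch** $(y_j,x_j)_{j\le m}$. Define
$$\mathrm{Gap}(\sigma,l)=\sum_{j:\,y_j\in\mathrm{Cov}}\big(\hat P\psi_{\sigma,y_j,l}(y_j)-\psi_{\sigma,y_j,l}(x_j)\big).$$
A candidate *survives* if $\mathrm{Gap}(\sigma,l)\le\Gamma$ whenever it is the $l$th entry of $\sigma$.

5. **Output.** On $\mathrm{Cov}$, return
$$W(z)=\operatorname{trunc}_{[0,c_{h+1}]}\Big(\max_{(I,f)\text{ survives}}\hat Pf(z)+\beta\kappa(z)\Big).$$
Outside $\mathrm{Cov}$, or if no candidate survives, return $c_{h+1}$.

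There are at most $(m+1)^d$ subspaces. By a volume argument, each yields at most $(2m+1)^d$ functions. Thus $|\mathcal F|\le(3m)^{2d}$. The definition of the pieces gives
$$\sum_l\psi_{\sigma,f,l}=f,\qquad\psi_{\sigma,f,l}=\lambda_lf_l\ \text{ on }I_l,\qquad|\psi_{\sigma,f,l}|\le2dV. \tag{8}$$

**Lemma 8.** *For every nonempty $\mathcal F'\subseteq\mathcal F$, some $\sigma\in(\mathcal F')^{2d}$ has a hull that contains every function in $\mathcal F'$.*

**Proof.** An intersection of subspaces of $\mathbb R^d$ is already the intersection of at most $d$ of them. Also, $I_{h+1}(U)\cap I_{h+1}(U')=I_{h+1}(U\cap U')$. Hence at most $d$ members of $\mathcal F'$ suffice to obtain the intersection $\bar I$ of all its sets $I$.

On $\bar I$, the functions of $\mathcal F'$ lie in a space of dimension at most $d$. Choose a basis of their span, from among them, with the largest absolute determinant. By Cramer's rule, each function is a combination of this basis with coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Join the two selections, and pad with repetitions. ∎

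### B.3 The accuracy of Backup

**Proof of Lemma 4.** We use Bernstein's inequality in the following form. If independent centered variables satisfy $|X_i|\le2$ and have total variance at most $4M$, then
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\Delta\Big)\le2e^{-L}. \tag{9}$$
Failure probabilities are added up in Step 5.

*Step 1: one candidate is close to $f^*$.* Let $\hat U$ be the span of the feature differences of the inert next states in the first batch. At most $d$ of those states generate it, so the algorithm considers it. Put $\hat I=I_{h+1}(\hat U)$, and let $N$ be the set of inert states outside $\hat I$. By Lemma 3, all states of $\hat I$ are inert.

The function that equals $f^*$ on $\hat I$ and $V$ elsewhere meets the conditions in the first step of the algorithm. Some candidate $(\hat I,\hat f)$ is therefore within $1/m$ of it.

Let $\psi$ be a piece $\psi_{\sigma,f,l}$ for which the $l$th entry of $\sigma$ is $(\hat I,\hat f)$. Define $\psi^*$ to equal $\psi$ at active states and $\lambda_lf^*$ at inert states. By Lemma 3, $\psi^*\in\mathcal V_{h+1}$, so $P\psi^*$ is linear. With $\chi=3d\,\mathbf 1_N+1/m$, equation (8) gives
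$$|\psi^*|\le2dV,\qquad|\psi-\psi^*|\le\chi,\qquad|\hat f-f^*|\le\chi .$$
These functions depend on the records only through the first batch.

By Lemma 7, a next state lies in $N$ with probability at most $\tilde d/m$, and $\mathbb E_\nu\min\{1,\kappa\}\le\tilde d/m$. Three applications of (6), together with $9d\tilde d+1\le\Delta$, give
$$\sum_i\chi(s_i')\le\Delta,\qquad\sum_j\chi(x_j)\le\Delta,\qquad\sum_j\min\{1,\kappa(y_j)\}\le3\tilde d. \tag{10}$$

*Step 2: its fits are accurate.* By (9), $\sum_iPV(z_i)\le2M$. Condition on the first batch and on such inputs $z_i$. For each $r$ and each $\psi$ from Step 1, apply (9) to the variables
$$\xi_{r,i}\big(\psi^*(s_i')-P\psi^*(z_i)\big)/(2d).$$
Their total variance is at most $\sum_iPV(z_i)$. Combining the result with (10),
$$\Big|\sum_i\xi_{r,i}\big(\psi(s_i')-P\psi^*(z_i)\big)\Big|\le3d\Delta .$$
The same argument for $\hat f$ and $f^*$ gives the bound $2\Delta$. By (5) and $\sum_r|e_r|\le d\kappa$, at every point of $\mathrm{Cov}$,
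$$|\hat P\psi-P\psi^*|\le3d^2\Delta\,\kappa,\qquad|\hat P\hat f-Pf^*|\le\beta\kappa. \tag{11}$$

*Step 3: it survives.* Condition on the first two batches, and fix $(\sigma,l)$ whose $l$th entry is $(\hat I,\hat f)$. The variables
$$\mathbf 1\{y_j\in\mathrm{Cov}\}\big(P\psi^*_{\sigma,y_j,l}(y_j)-\psi^*_{\sigma,y_j,l}(x_j)\big)/(2d)$$
are independent and centered, with total variance at most $M$. By (9), (10) and (11),
$$\mathrm{Gap}(\sigma,l)\le9d^2\tilde d\Delta+2d\Delta+\Delta\le\Gamma .$$
Thus $(\hat I,\hat f)$ survives. Since $0\le Pf^*\le c_{h+1}$, equation (11) shows that $W\ge Pf^*$ everywhere.

*Step 4: the output has small mean.* For each tuple $\sigma$, define
$$g_\sigma(z)=\operatorname{trunc}_{[0,1]}\big(\hat Pf_{\sigma,z}(z)+\beta\kappa(z)\big)$$
on $\mathrm{Cov}$, and $g_\sigma=1$ elsewhere. These functions do not depend on the third batch. Apply (9) to each $g_\sigma$, after scaling it down if necessary so that $m\,\mathbb E_\nu g_\sigma\le4M$. Apply it also to $V$. For all $\sigma$, we obtain
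$$\min\{m\,\mathbb E_\nu g_\sigma,\,4M\}\le\sum_jg_\sigma(y_j)+\Delta,\qquad\sum_jV(x_j)\le m\,\mathbb E_\nu PV+\Delta. \tag{12}$$

Now take the tuple $\sigma$ that Lemma 8 provides for the set of survivors. Then $W\le g_\sigma$. Its hull contains $\hat f$, so by (11) the quantity truncated in the definition of $g_\sigma$ is nonnegative. Using $\beta\ge1$, (8) and (10),
$$\begin{aligned}\sum_jg_\sigma(y_j)&\le\sum_{j:\,y_j\in\mathrm{Cov}}\hat Pf_{\sigma,y_j}(y_j)+3\beta\tilde d\\&=\sum_{j:\,y_j\in\mathrm{Cov}}f_{\sigma,y_j}(x_j)+\sum_{l=1}^{2d}\mathrm{Gap}(\sigma,l)+3\beta\tilde d\\&\le\sum_jV(x_j)+2d\Gamma+3\beta\tilde d .\end{aligned}$$
The last line holds because every candidate is at most $V$ and every entry of $\sigma$ survives. By (12) and (7),
$$\min\{m\,\mathbb E_\nu g_\sigma,\,4M\}\le m\,\mathbb E_\nu PV+27d^3\tilde d\Delta\le m\,\mathbb E_\nu PV+\frac M{4H}.$$
The right side is less than $4M$, so it bounds $m\,\mathbb E_\nu g_\sigma$, and hence $m\,\mathbb E_\nu W$.

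*Step 5: the failure probability.* We used Lemma 7 twice and (6) three times. Since $|\mathcal F|\le K^{2d}$, we used (9) at most $8d^2K^{6d^2}$ times. As $L\ge23d^2\ln K$, those applications fail with total probability at most $K^{-4}$. The total is at most $6K^{-4}$. ∎

## C Regret bounds

### C.1 One state in one phase

**Proof of Lemma 5.** Condition as in part 2 of Lemma 1, and drop $s$ and $h$ from the notation. Number the episodes of $\mathcal T_h$ as $1,\dots,T$. Their action values $q_1,\dots,q_T$ are now fixed.

Let $x_t=\eta\sum_{j\le t}q_j$. Let $\hat x_t$ be $\eta t$ times the LSE estimate from the first $t$ records, and put $\varepsilon_t=\hat x_t-x_t$. Define the distributions
$$p_t\propto\pi e^{-\hat x_{t-1}},\qquad p_t^\circ\propto\pi e^{-x_{t-1}}.$$
The algorithm plays $p_t$. The comparison distribution $p_t^\circ$ is nonrandom and satisfies $p_t^\circ\le1.1\pi$.

Put $\omega_t=\frac tn\mathbb Eu_2(\cdot\,;C_t)$. We have $|\varepsilon_t|\le2\theta\le0.01$. Lemma 2 and (1) give, for each action,
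$$|\mathbb E\varepsilon_t|+\mathbb E\varepsilon_t^2\le3\theta\omega_t,\qquad\omega_T\le2\,\mathbb Eb,\qquad\frac1n\sum_{t\le T}\omega_t\le2\,\mathbb Eb. \tag{13}$$

*Comparing $p_t$ with $p_t^\circ$.* Let $\delta=e^{-\varepsilon_{t-1}}-1$ and $\tilde q=q_t-\langle p_t^\circ,q_t\rangle$. Set $X=\langle p_t^\circ,\delta\tilde q\rangle$ and $Y=\langle p_t^\circ,\delta\rangle$. Then
$$\langle p_t-p_t^\circ,q_t\rangle=\frac X{1+Y}=X-\frac{XY}{1+Y}.$$
Here $|\tilde q|\le H$, $|\delta+\varepsilon_{t-1}|\le\varepsilon_{t-1}^2$ and $1+Y\ge0.99$. By Jensen's inequality, $|XY|/(1+Y)\le2H\langle p_t^\circ,\varepsilon_{t-1}^2\rangle$. Since $\tilde q$ is nonrandom,
$$\mathbb E\langle p_t-p_t^\circ,q_t\rangle\le3H\big\langle p_t^\circ,|\mathbb E\varepsilon_{t-1}|+\mathbb E\varepsilon_{t-1}^2\big\rangle\le10H\theta\langle\pi,\omega_{t-1}\rangle .$$
Summing and using $\eta H=\theta/n$,
$$\eta\sum_t\mathbb E\langle p_t-p_t^\circ,q_t\rangle\le20\theta^2\langle\pi,\mathbb Eb\rangle\le\theta\langle\pi,\mathbb Eb\rangle. \tag{14}$$

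*The change of snapshot.* The last step of Algorithm 1 gives the identity
$$\begin{aligned}\ln\frac{\pi^+(a^*)}{\pi(a^*)}={}&-x_T(a^*)-\varepsilon_T(a^*)+\zeta B(a^*)\\&-\ln\langle\pi,e^{-x_T}\rangle-\ln\langle p^\circ_{T+1},e^{-\varepsilon_T}\rangle-\ln\langle p_{T+1},e^{\zeta B}\rangle .\end{aligned}$$
We bound its terms in turn. Hoeffding's lemma, applied to each of the $T$ updates, gives
$$\ln\langle\pi,e^{-x_T}\rangle\le-\eta\sum_t\langle p_t^\circ,q_t\rangle+\frac{\eta^2nH^2}8 .$$
By (13) and $e^{-\varepsilon}\le1-\varepsilon+\varepsilon^2$,
$$\mathbb E\varepsilon_T(a^*)\le6\theta\,\mathbb Eb(a^*),\qquad\mathbb E\ln\langle p^\circ_{T+1},e^{-\varepsilon_T}\rangle\le7\theta\langle\pi,\mathbb Eb\rangle .$$
Finally, $0\le B\le1$, and the bound (4) applies to $p_{T+1}$. Therefore
$$\ln\langle p_{T+1},e^{\zeta B}\rangle\le\zeta e^{\zeta+3\theta}\langle\pi,B\rangle\le\zeta\tau\langle\pi,B\rangle .$$

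Combine these bounds with (14). Since $8\theta\le\zeta\alpha$, the terms involving $b$ and $B$ add up to at most
$$\zeta\,\mathbb E\big[\alpha b(a^*)+\alpha\langle\pi,b\rangle-B(a^*)+\tau\langle\pi,B\rangle\big]=\zeta\,\mathbb E\big[V_h(s)-W_h(s,a^*)\big].$$
Removing the conditioning proves the lemma. ∎

### C.2 Summing over states and phases

**Proof of Lemma 6.** An incomplete final phase costs at most $nH$. For all other episodes, use the performance difference identity (Kakade and Langford, 2002):
$$v_k^{\pi_k}(s_1)-v_k^{\pi^*}(s_1)=\sum_h\mathbb E_{\pi^*}\big[\langle\pi_k(\cdot\mid S_h),q_k(S_h,\cdot)\rangle-q_k(S_h,A_h)\big].$$
Inert states contribute zero. By part 1 of Lemma 1, the expected sum of the layer-$h$ terms over a phase is $4H$ times their expected sum over $\mathcal T_h$.

Apply Lemma 5 at each active state, with $a^*=\pi^*(s)$. The state distributions of $\pi^*$ are the same in all phases. The logarithmic terms therefore telescope to at most $\ln|\mathcal A|$ per layer.

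It remains to bound, in each phase,
$$Z=\sum_h\mathbb E_{\pi^*}\big[\mathbf 1\{S_h\text{ is active}\}\big(V_h(S_h)-W_h(S_h,A_h)\big)\big].$$
At an inert state, $f_h(s)-Pf_{h+1}(s,a)=0$ for every $a$. Hence, when (2) holds,
$$Z\le\sum_h\mathbb E_{\pi^*}\big[f_h(S_h)-Pf_{h+1}(S_h,A_h)\big]=f_1(s_1)\le V_1(s_1)\le\frac{M'}m .$$
In every case $Z\le H$. Since $24Hm\le K$, we get $\mathbb EZ\le M'/m+2H^2K^{-3}\le2M'/m$. Altogether,
$$R_K\le nH+\frac{4H}\eta\Big(H\ln|\mathcal A|+\frac{\eta^2KH^3}8+\zeta\,\frac Kn\cdot\frac{2M'}m\Big).$$
Substituting $n=24Hm$ and $1/\eta=4800H^4m$ gives the claim. ∎

### C.3 Proofs of the theorems

Let $M'=M$ for Theorem 1 and $M'=M_1$ for Theorem 2. In both cases it suffices to prove
$$R_K=O\big(H^{9/2}\sqrt{KM'\ln|\mathcal A|}\big). \tag{15}$$
If $m<M'$, then $K<M'H^3\ln|\mathcal A|$, and $R_K\le HK$ implies (15). If $m\ge M'$ and $n>K$, then $R_K\le Hn$ implies (15). We may therefore assume $m\ge M'$ and $n\le K$. By Lemma 6 and the choice of $m$, it remains to verify (2).

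Fix a phase. The size of each $D_h'$ is binomial with mean $6m$. It is below $3m$ with probability at most $e^{-3m/4}\le K^{-4}$. Applying Lemma 7 to each prefix of $D_h$ gives $\mathbb E_{\nu_h}b_h\le\tilde d/n$, except with probability $nK^{-4}$. Condition on the $J_k$ and the loss lists, and suppose these events hold at every layer.

Write $\mu_h=m\,\mathbb E_\pi V_h(S_h)$. Then $\mu_{h+1}=m\,\mathbb E_{\nu_h}PV_{h+1}$, and
$$\mu_h\le\tau\,m\,\mathbb E_{\nu_h}W_h+\tilde d. \tag{16}$$
By Lemma 1, the records of $D_h'$ are independent of $V_{h+1}$ and $f_{h+1}$. We proceed by backward induction. At layer $H$, we have $W_H=Pf_{H+1}=0$ and $\mu_H\le\tilde d$.

**Proof of Theorem 1.** Suppose that $f_{h+1}$ is a proxy of $V_{h+1}$ and that $\mu_{h+1}\le M$. Except with probability $6K^{-4}$, Lemma 4 gives $W_h\ge Pf_{h+1}$, so $f_h$ is a proxy of $V_h$. Together with (16), it also gives
$$\mu_h\le\tau\mu_{h+1}+\frac M{2H}+\tilde d .$$
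Unrolling this recursion from layer $H$,
$$\mu_h\le(e-1)H\Big(\frac M{2H}+\tilde d\Big)\le M .$$
This continues the induction. At layer 1, it gives $V_1(s_1)\le M/m$. The total failure probability is at most $H(n+7)K^{-4}\le2HK^{-3}$, so (2) holds as required. Since $\sqrt M=O(Hd^5\ln^{3/2}K)$, equation (15) is the stated bound. ∎

**Proof of Theorem 2.** Suppose that $f_{h+1}$ is a proxy of $V_{h+1}$ and that $\mu_{h+1}\le M_{h+1}$. By (6),
$$\sum_{z\in C}Pf_{h+1}(z)\le3M_{h+1}.$$
The function $Pf_{h+1}$ is linear, nonnegative and at most $c_{h+1}$. The definition of $\kappa_1$ therefore gives $Pf_{h+1}\le W_h$, so $f_h$ is a proxy of $V_h$.

Also $W_h\le3M_{h+1}u_1(\cdot\,;C)$, so Lemma 7 gives $m\,\mathbb E_{\nu_h}W_h\le3M_{h+1}\tilde d$. By (16),
$$\mu_h\le6M_{h+1}\tilde d+\tilde d\le M_h .$$
Each step of the induction fails with probability at most $2K^{-4}$. This proves (2), and hence (15).

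For the computational claim, store the records of every phase. The current policy at a visited state is the softmax of a sum with one term per phase. For each action, that term requires one least-squares fit, at most $K$ values of $\kappa_2$, and one value of $\kappa_1$, which is a linear program. Rule (3) never evaluates $V_{h+1}$, so no other state is needed. ∎
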